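# Worst-case variance reduction for Asian options with shallow neural network drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arandjelović, Rheinländer and Shevchenko perform importance sampling with a deterministic drift that is a neural network of time, and they allow the driving noise to run on any deterministic clock. We determine how much variance reduction this guarantees for the arithmetic Asian call in a time-changed Black–Scholes model. Fix the model parameters, the total variance and a strike above the forward price, and consider all clocks with exercise probability at most $e^{-L}$. Take tanh networks with one hidden layer of $n$ nodes and unrestricted weights. For large $L$ and the least favourable clock, the logarithm of their best variance ratio has order

$$\frac{L}{n\sinh\bigl(\log L/(2n+1)\bigr)},$$

uniformly in $n$. For fixed width this is $L^{2n/(2n+1)}$. For unrestricted deterministic drifts the worst-case value is $(2+o(1))L/\log L$, and a width of order $\log L$ is necessary and sufficient to reach this order. A single node suffices if its input is the logarithm of business time. Stratification along a bounded number of linear directions does not improve the order $L/\log L$.

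**Keywords:** Asian option, Gaussian isoperimetry, importance sampling, shallow neural networks, time change

**Subjclass:** 60G15, 65C05, 68T07, 91G20, 91G60

## 1. Introduction

An option that is rarely exercised is expensive to price by simulation. If the exercise probability is $p=e^{-L}$, then one plain Monte Carlo sample has relative variance at least $1/p-1$. Importance sampling adds a drift to the driving noise and compensates with a likelihood ratio. Its success is measured by the variance ratio $R$, the old variance divided by the new one. A logarithmically efficient method has $\log R\ge(1-o(1))L$.

Arandjelović, Rheinländer and Shevchenko [2] take the drift to be a feedforward neural network of calendar time. Their noise may be any continuous martingale with deterministic covariation, for instance a Brownian motion on a business clock. They prove that networks come arbitrarily close to the best deterministic drift, whatever the clock. For an Asian call with changing business activity, they report variance ratios between 129 and 235 with only two hidden nodes.

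This leaves two quantitative questions. How much does the method guarantee over all the clocks that the theory admits? And how many nodes are needed to obtain that much? We answer both for the Asian call of [2, Subsection 5.2], with matching upper and lower bounds on $\log R$.

### 1.1. Outline of the paper and main results

Section 2 states the results. Throughout, the model parameters are fixed, the strike exceeds the forward price, and the worst case is taken over clocks with exercise probability at most $e^{-L}$. Theorems 2.2 and 2.4 give the following values as $L\to\infty$.

| Drift | Worst-case value of the best $\log R$ |
|---|---|
| one tanh node | $\asymp L^{2/3}$ |
| $n$ tanh nodes, $n$ fixed | $\asymp L^{2n/(2n+1)}$ |
| $n\asymp\log L$ tanh nodes | $\asymp L/\log L$ |
| any deterministic drift | $\sim 2L/\log L$ |
| one tanh node with input $\log(\text{business time})$ | $\sim 2L/\log L$ |

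Theorem 2.5 limits what stratification can add.

Section 3 constructs drifts that work for every clock. Section 4 constructs a clock under which the option can end in the money in about $\log L$ equally cheap ways, one on each time scale. Section 5 shows that a node is nearly useless away from a single time scale, even when arbitrarily large weights and cancellations are allowed. Section 6 concludes. Appendix A states the classical tools, and Appendix B contains the proofs.

### 1.2. Related literature

Deterministic drifts for Asian options were derived from large deviations by Glasserman, Heidelberger and Shahabuddin [6] and by Guasoni and Robertson [9]. The former paper also stratifies along the drift. Li, Reimann, Schorlepp and Stadler [11] have recently obtained sharp small-noise asymptotics for mean shifts when the most likely point is unique. The approximation theorem of [2] requires neither small noise nor uniqueness, but it gives no rate.

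It is well known that a single change of drift can be inefficient when a rare event can occur in several ways. See Sadowsky and Bucklew [13], Glasserman and Wang [7], Dupuis and Wang [5], and the criteria of Guyader and Touchette [10]. Our clock uses this mechanism. What we add is its extremal size for the Asian call and its dependence on the width of the network.

Lower bounds for shallow networks, such as [8, 14], concern the error of approximating classes of functions. They do not answer our question, since a useful drift need not be close to the optimal one. We know of no earlier matching bounds for the variance ratio in terms of the width.

Several ingredients are borrowed. We use Borell's isoperimetric inequality [3], Turán's interpolation argument for power sums [15], and the Bernstein inequality of Borwein and Erdélyi [4]. The quantity $\frac14\log L$ below is, to first order, a capacity of an interval for the Ornstein–Uhlenbeck process, of the kind studied in [1].

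**Notation.** Let $B$ be a standard Brownian motion on $[0,1]$ with law $\gamma$. Its Cameron–Martin space $H$ has norm $\|h\|=\|h'\|_{L^2}$ and closed unit ball $U$. We write $\hat h=\int_0^1h'\,dB$ and $\chi_s=\min(\cdot,s)$, so that $\langle h,\chi_s\rangle=h(s)$ and $|h(s)|\le\|h\|\sqrt s$. The standard normal distribution function is $\Phi$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model parameters and on the auxiliary parameters $\delta$ and $q$ below. They never depend on the clock, the drift, $n$ or $L$.

## 2. The worst-case variance ratio

Fix $x>0$, $\sigma>0$, $r\ge0$ and $K>xe^r$, and put $\ell=\log(K/(xe^r))>0$. The values $x=50$, $\sigma=0.25$, $r=0.05$, $K=70$ used in [2] are admissible.

A *clock* is a continuous nondecreasing function $C\colon[0,1]\to[0,1]$ with $C_0=0$ and $C_1=1$. We call $t$ calendar time and $s=C_t$ business time. With $M_t=B_{C_t}$, the asset follows $dX_t=rX_t\,dC_t+\sigma X_t\,dM_t$ with $X_0=x$. The payoff $(\int_0^1X_t\,dt-K)^+$ equals $F(B)$, where

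$$F=(A-K)^+,\qquad A(\omega)=\int_{[0,1]}x\,e^{(r-\sigma^2/2)s+\sigma\omega(s)}\,\rho(ds),$$

and $\rho$ is the image of Lebesgue measure under $C$. Write $m=\mathbb E[F(B)]$ and $p=\mathbb P(A(B)>K)\in(0,1)$.

A drift in the sense of [2] is a function $f\in L^2(dC)$. It can be written as $f=h'\circ C$ for a unique $h\in H$, and then $\int f\,dM=\hat h$ and $\|f\|_{L^2(dC)}=\|h\|$. The sampling measure $\mathbb P_h$ has density $Z_h=\exp(\hat h-\|h\|^2/2)$. Under it, the estimator $F(B)/Z_h$ has second moment

$$V(h)=\mathbb E[F(B)^2/Z_h]=e^{\|h\|^2}\,\mathbb E[F(B-h)^2].\tag{2.1}$$

The variance ratio is

$$R_C(f)=\frac{V(0)-m^2}{V(h)-m^2}.$$

**Definition 2.1.** For an integer $n\ge1$, let $\mathcal N_n$ be the set of functions $t\mapsto c_0+\sum_{i=1}^nc_i\tanh(\alpha_it+\beta_i)$ with arbitrary real parameters. Let $\mathcal N_\infty=L^2(dC)$. Set

$$G_n(L)=\inf_{C:\ p\le e^{-L}}\ \sup_{f\in\mathcal N_n}\log R_C(f),$$

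$$\Lambda_n(L)=\frac n2\sinh\frac{\log L}{2n+1},\qquad \Lambda_\infty(L)=\frac14\log L.$$

**Theorem 2.2 (Width and variance reduction).** *There is $L_0$, depending only on $x,r,\sigma,K$, such that*

$$G_n(L)\asymp \frac{L}{\Lambda_n(L)}\qquad\text{for all }L\ge L_0\text{ and }1\le n\le\infty.$$

*For each $L$, one clock gives the upper bound for all $n$ simultaneously. It is strictly increasing and piecewise linear with $O(\log L)$ pieces.*

**Example 2.3.** For fixed $n$ we get $G_n(L)\asymp_n L^{2n/(2n+1)}$, so each additional node improves the exponent. The two-node architecture of [2, Table 1] has $G_2(L)\asymp L^{4/5}$. In general $G_\infty/G_n\asymp\sinh(u)/u$ with $u=\log L/(2n+1)$. Hence $G_n\asymp G_\infty$ if and only if $n\gtrsim\log L$.

For wider networks we also obtain the constant.

**Theorem 2.4 (Sharp constant).** *Let $L\to\infty$.*

*(a) If $n=\infty$, or more generally $n/\log L\to\infty$, then $G_n(L)=(2+o(1))L/\log L$.*

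*(b) There are numbers $c_L,\beta_L$, depending only on $L$ and the model parameters, such that*

$$f(t)=c_L\bigl(1-\tanh(\tfrac14\log C_t+\beta_L)\bigr)$$

*satisfies $\log R_C(f)\ge(2-o(1))L/\log L$, uniformly over all clocks with $p=e^{-L}$.*

The last result concerns the combination with stratified sampling used in [6] and [2, Subsection 5.1].

**Theorem 2.5 (Stratification).** *There is $c>0$ such that, for large $L$, the clock of Theorem 2.2 has the following property. Let $1\le d\le c\log L$ and $h,v_1,\dots,v_d\in H$. Stratify $\mathbb P_h$ into finitely many strata determined by $(\hat v_1,\dots,\hat v_d)$, with independent samples and any deterministic allocation. Then the variance ratio against plain Monte Carlo with the same number of samples is at most $\exp(O(dL/\log L))$.*

**Remark 2.6.** The unfavourable clock depends on $L$, and its activity is strongly concentrated near maturity. The theorems describe what can be guaranteed in the generality of [2]. They make no claim about the particular clocks simulated there.

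## 3. Drifts that work for every clock

The payoff is increasing in the path, and $\sqrt s$ dominates every element of $U$. A shift by $\theta\sqrt s$ is therefore at least as effective as every shift of norm $\theta$. The square root does not belong to $H$. However, an exercise probability $\Phi(-a)$ makes business times much smaller than $a^{-2}$ irrelevant, so it suffices to dominate the square root from there on.

**Proposition 3.1.** *For each $\delta\in(0,1)$ there are $c_\delta,a_\delta>0$ with the following property. Let $C$ be a clock with $p=\Phi(-a)$ and $a\ge a_\delta$. Let $g\in H$ be nonnegative with $g(s)\ge\sqrt s$ on $[c_\delta a^{-2},1]$. Then $h=ag/(2(1+\delta)\|g\|^2)$ satisfies*

$$\log\frac{V(0)}{V(h)}\ge\frac{a^2}{4(1+\delta)^2\|g\|^2}-\log2.$$

Step functions remain step functions under any clock, and one node can produce one jump. This leads to the following choice of $g$.

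**Lemma 3.2.** *Let $\varepsilon\in(0,1)$, let $n\ge1$ be an integer, and put $u=\log(1/\varepsilon)/(2n+1)$. There is a nonnegative $g\in H$ such that $g(s)\ge\sqrt s$ on $[\varepsilon,1]$, $g'$ is a step function with $n$ jumps, and $\|g\|^2=e^u+\frac n2\sinh u$.*

## 4. A clock with many competing scenarios

Fix $q\in(1,2]$ and a large constant $Y\ge\max(\ell,4)$. For large $a$, let $J$ be the largest integer with $\sigma aq^{1-J}\ge Y$. Thus $J=\log a/\log q+O(1)$. Define

$$s_{-1}=0,\qquad s_0=\Bigl(\frac{\ell}{2\sigma a}\Bigr)^2,\qquad s_j=q^{2(j-J)}\quad(1\le j\le J),$$

and $I_j=[s_{j-1},s_j]$ for $0\le j\le J$.

Given positive weights $w_0,\dots,w_J$ with sum one, consider the clock that traverses each $I_j$ at constant speed in calendar time $w_j$. When it enters $I_k$, the time to maturity is $\tau_k=\sum_{j\ge k}w_j$. We put $\tau_{J+1}=0$.

We choose the weights so that the exercise region touches the ball $aU$ at $J$ points $ae_1,\dots,ae_J$. On the earliest intervals, an error of a constant factor in a weight would change the cost of a scenario by order $a^2$. The weights are therefore tuned exactly, by a fixed point argument.

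**Proposition 4.1.** *If $Y$ is large enough in terms of $q$ and the model parameters, then for all large $a$ there are weights $w_j$ and unit vectors $e_1,\dots,e_J\in H$ such that:*

*(a) $p\le\exp(-(a-\log a)^2/2)$ and $\log V(0)\le-a^2/2+O(a\log a)$.*

*(b) $F(B-h)\gtrsim a^{-1}(\hat e_j-\langle h,e_j\rangle-a)^+$ almost surely, for all $h\in H$ and all $j$.*

*(c) $\|e_j'\|_{L^2(I_k)}\lesssim q^{k-j}$ for $0\le k\le j$, and $\|e_j'\|_{L^2(I_k)}\lesssim q^{2(j-k)}$ for $k>j$.*

*(d) $\|e_1+\dots+e_J\|\le\sqrt{J(q+1)/(q-1)}+O(1)$.*

*(e) If $q=2$, then $\tau_{k+1}\le\exp(-2^k)\,\tau_k$ for $0\le k\le J$.*

Call $h\in H$ *covering* if $\langle h,e_j\rangle\ge1$ for all $1\le j\le J$. The next lemma reduces our problem to a lower bound on the norm of covering drifts.

**Lemma 4.2.** *Let $\mathcal D\subset H$ be closed under multiplication by positive numbers, and let $\Lambda\ge2$. Suppose that every covering $h\in\mathcal D$ has $\|h\|^2\ge\Lambda$. Then, for the clock of Proposition 4.1 and uniformly in $\mathcal D$ and $\Lambda$,*

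$$\sup_{h\in\mathcal D}\log R_C(h'\circ C)\le\frac{(a+2)^2}{4\Lambda-2}+O(a\log a).$$

## 5. Shallow networks on separated time scales

We now regard a network as a function of the time to maturity $\tau=1-t$. With $\psi(y)=1/(1+e^y)$, every element of $\mathcal N_n$ has the form

$$f(\tau)=c_0+\sum_i c_i\,\psi(\alpha_i(\tau-z_i)),\qquad\alpha_i>0,$$

with at most $n$ summands. The *scale* of node $i$ is $\zeta_i=\max(z_i,1/\alpha_i)$. For $u>0$, let $[f]_u$ be the average of $|f|$ over $[u/2,u]$.

A network is almost constant between the scales of its nodes. The constant in the following estimate does not depend on the weights.

**Lemma 5.1 (Flatness between scales).** *There are constants $4\le\kappa_n\le\exp(O(3^n))$ with the following property. Let $f\in\mathcal N_n$, $u>0$ and $v\ge\kappa_nu$. Suppose that no scale lies in $(u/2,2v)$. Then there is $c\in\mathbb R$ such that*

$$|f(\tau)-c|\le\kappa_n\Bigl(\frac u\tau+\frac\tau v\Bigr)\bigl([f]_u+[f]_v\bigr),\qquad u\le\tau\le v/4.$$

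*If all scales are at most $u/2$, this holds for every $\tau\ge u$ and without the term $\tau/v$.*

The constant $\kappa_n$ is doubly exponential in $n$. But the separation in Proposition 4.1(e) is doubly exponential in $k$, so only $O(n)$ of the intervals $I_k$ are lost. This is why the next bound is uniform in $n$.

**Proposition 5.2.** *Let $L$ be large, and take the clock of Proposition 4.1 with $q=2$ and $a-\log a=\sqrt{2L}$. If $h$ is covering and $h'\circ C\in\mathcal N_n$, where $1\le n\le\infty$, then $\|h\|^2\gtrsim\Lambda_n(L)$.*

**Remark 5.3.** Proposition 5.2, and hence the upper bound in Theorem 2.2, also holds for continuous piecewise affine drifts with at most $n-1$ kinks. These include ReLU networks of any depth with that many kinks. To see this, take as scales the positions of the kinks and the number $1$. Between scales the drift is affine with slope at most $8[f]_v/v$ in modulus, which gives the first assertion of Lemma 5.1. The second assertion is not used in the proof when $1$ is a scale.

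## 6. Conclusion

For the Asian call struck above the forward price, deterministic drifts reduce the variance by an unbounded factor as exercise becomes rare, uniformly in the clock. In the worst case this factor is only $p^{-(2+o(1))/\log\log(1/p)}$. No architecture that produces a deterministic drift can improve on it. For shallow tanh networks of calendar time, Theorem 2.2 gives the further loss at every width. Using $\log C_t$ as the input removes that further loss.

### 6.1. Outlook on further research

We have not determined the leading constant in Theorem 2.2 when $n=O(\log L)$. For tanh networks with several hidden layers, we only have the upper bound that holds for all deterministic drifts. An analogue of Lemma 5.1 would show how far depth can replace width. Finally, our upper bounds do not concern state-dependent drifts or mixtures of drifts.

## Appendix A. Classical tools

Besides the Cameron–Martin formula, we use the reflection bound $\mathbb P(\max_{[0,s]}B>y\sqrt s)\le e^{-y^2/2}$ for $y\ge0$, and the following three results.

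**Theorem A.1 (Gaussian isoperimetry [3]).** *If $E$ is a Borel set of paths with $\gamma(E)\ge\Phi(z)$ and $\theta\ge0$, then every Borel set containing $E+\theta U$ has measure at least $\Phi(z+\theta)$.*

**Theorem A.2 (Poincaré–Miranda [12]).** *Let $\Psi\colon[\beta,K]^J\to\mathbb R^J$ be continuous. Suppose that, for each $j$, $\Psi_j(b)\le0$ when $b_j=\beta$ and $\Psi_j(b)\ge0$ when $b_j=K$. Then $\Psi$ has a zero.*

**Theorem A.3 (Borwein–Erdélyi [4]).** *Let $P(\tau)=b_0+\sum_{k=1}^Nb_ke^{\lambda_k\tau}$ have real coefficients and real exponents. Then $|P'(\tau)|\le(2N/d)\max_{[\tau-d,\tau+d]}|P|$ for all $\tau\in\mathbb R$ and $d>0$.*

## Appendix B. Proofs

Minkowski's inequality gives, for every clock and every $k\ge1$,

$$\mathbb E[A(B)^{k}]^{1/k}\le xe^{r+k\sigma^2/2}.\tag{B.1}$$

### Proof of Proposition 3.1

Put

$$s_*=\Bigl(\frac{\ell}{8\sigma a}\Bigr)^2,\qquad \sqrt\varepsilon=\min\{1,\delta(e^{\ell/2}-1)\}\sqrt{s_*},\qquad c_\delta=a^2\varepsilon.$$

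Then $c_\delta$ does not depend on $a$. We have $h=(1+\delta)\theta g$ with $\theta=a/(2(1+\delta)^2\|g\|^2)$. Note that $\|h\|^2=a\theta/2$, and that $\theta\le a/2$ because $\|g\|\ge g(1)\ge1$.

Let $\Gamma=\{\omega:\sigma\max_{[0,s_*]}\omega\le\ell/2\}$, so that $\gamma(\Gamma^c)\le e^{-8a^2}$. Split $A=A^{\rm early}+A^{\rm late}$ into the integrals over $[0,s_*]$ and $(s_*,1]$. On $E=\Gamma\cap\{A>K\}$,

$$A^{\rm early}\le Ke^{-\ell/2},\qquad A^{\rm late}\ge K(1-e^{-\ell/2}).\tag{B.2}$$

*Step 1: a crude lower bound on $V(0)$.* Let $v=\chi_{s_*}/\sqrt{s_*}$, a unit vector. For $\omega\in E$, (B.2) gives

$$F(\omega+v)\ge\sigma\sqrt{s_*}\,A^{\rm late}(\omega)\gtrsim1/a.$$

The Cameron–Martin formula and Cauchy–Schwarz give $\gamma(E)^2\le e\,\gamma(E+v)$. Also $\gamma(E)\ge p/2$ for large $a$. Hence $V(0)\gtrsim p^2/a^2$, and so $V(0)\ge e^{-2a^2}$ for large $a$.

*Step 2: comparison with the square root.* Write $\varrho(s)=\sqrt s$. The function $h-\theta\varrho$ is at least $-\theta\sqrt\varepsilon$ on $[0,s_*]$ and at least $\delta\theta\sqrt{s_*}$ on $(s_*,1]$.

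Suppose that $\omega\in\Gamma$ and $F(\omega-h)>0$. Since $h\ge0$, we have $\omega-h\in E$. By $e^y\ge1+y$ and (B.2),

$$A(\omega-\theta\varrho)-A(\omega-h)\ge\sigma\theta K\bigl(\delta\sqrt{s_*}(1-e^{-\ell/2})-\sqrt\varepsilon\,e^{-\ell/2}\bigr)\ge0.$$

Thus $F(\omega-h)\le F(\omega-\theta\varrho)$ for all $\omega\in\Gamma$.

*Step 3: isoperimetry.* For $z\ge K$, write $\mathbb P(A(B)>z)=\Phi(-a_z)$, where $a_z\ge a$. Let $E_z=\{\omega:A(\omega-\theta\varrho)>z\}$. Every element of $\theta U$ is bounded below by $-\theta\varrho$, so $E_z+\theta U\subset\{A>z\}$. Theorem A.1 yields

$$\gamma(E_z)\le\Phi(-a_z-\theta)\le e^{-a\theta}\Phi(-a_z).$$

Integrating against $2(z-K)\,dz$ gives $\mathbb E[F(B-\theta\varrho)^2]\le e^{-a\theta}V(0)$.

Finally, (B.1), Cauchy–Schwarz and Step 1 give, for large $a$,

$$\mathbb E[F(B-h)^2;\,B\notin\Gamma]\le O(e^{-4a^2})\le e^{-a\theta}V(0).$$

By (2.1), $V(h)\le2e^{-a\theta/2}V(0)$, which is the claim. ∎

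### Proof of Lemma 3.2

Put $t_i=\varepsilon e^{2iu}$ for $1\le i\le n$. Let $g'=\varepsilon^{-1/2}$ on $[0,\varepsilon e^u]$, and $g'=1/(2\sqrt{t_i})$ on $(t_ie^{-u},t_ie^u]$. These intervals partition $[0,1]$, and integration gives the stated norm.

On $[\varepsilon,\varepsilon e^u]$ we have $g(s)=s/\sqrt\varepsilon\ge\sqrt s$. The tangents to the square root at $t_i$ and $t_{i+1}$ meet above $t_ie^u$. On $[\varepsilon e^u,1]$, therefore, $g$ has the same slopes as the polygon formed by these tangents. It starts above that polygon, because $g(\varepsilon e^u)=\sqrt{t_1}$. The polygon lies above the square root by concavity. ∎

### Proof of Proposition 4.1

Put $y_j=\sigma a\sqrt{s_j}$. Then $y_0=\ell/2$, $y_1\in[Y,qY)$, and $y_{j+1}=qy_j$ for $j\ge1$. Define

$$A_j(\omega)=\frac1{|I_j|}\int_{I_j}xe^{(r-\sigma^2/2)s+\sigma\omega(s)}\,ds,\qquad \omega_j^*=\frac{\max_{[0,s_j]}\omega}{\sqrt{s_j}}.$$

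Then $A=\sum_jw_jA_j$ and $A_j(a\omega)\le xe^re^{y_j\omega_j^*}$.

*Step 1: the scenarios exclude each other.* Let $\eta=1-\sqrt{(1+1/q)/2}>0$. For $1\le j<k$, $s\le s_j$ and $s'\le s_k$,

$$\bigl\|\chi_s/\sqrt{s_j}+\chi_{s'}/\sqrt{s_k}\bigr\|^2\le2+2/q=4(1-\eta)^2.$$

So for $\xi\in U$, at most one index $j\ge1$ has $\xi_j^*>1-\eta$. The sets

$$U_j=\{\xi\in U:\ \xi_k^*\le1-\eta\text{ for all }1\le k\le J,\ k\ne j\}$$

therefore cover $U$. They are compact in the uniform norm.

For $j\ge1$, let $\bar A_j=\max_{\xi\in U}A_j(a\xi)$. Take $\xi=\chi_{s_j}/\sqrt{s_j}$ and integrate only over $[s_j(1-1/y_j),s_j]$, which lies in $I_j$ for large $Y$. This gives the first inequality in

$$xe^{-\sigma^2/2-1}e^{y_j}/y_j\le\bar A_j\le xe^re^{y_j}.\tag{B.3}$$

Consequently, for every path $\omega$,

$$A_j(a\omega)/\bar A_j\le e^{r+\sigma^2/2+1}\,y_j\,e^{-y_j(1-\omega_j^*)}.\tag{B.4}$$

Let $\beta=K(1-e^{-\ell/2})/3$ and $\varepsilon_j=e^{-\eta y_j/2}$. Since $y_j\ge Yq^{j-1}$, we can choose $Y$, independently of $a$, so that

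$$\omega_j^*\le1-\eta\ \Longrightarrow\ \frac{A_j(a\omega)}{\bar A_j}\le\varepsilon_j,\qquad K\sum_{j\ge1}\varepsilon_j\le\beta,\qquad \sum_{j\ge1}\frac K{\bar A_j}\le\frac14.\tag{B.5}$$

Note also that $A_0(a\omega)\le Ke^{-\ell/2}=K-3\beta$ whenever $\omega_0^*\le1$.

*Step 2: tuning the weights.* For $b\in[\beta,K]^J$, set $w_j=b_j/\bar A_j$ for $j\ge1$ and $w_0=1-\sum_{j\ge1}w_j$. Define the continuous functions

$$\Psi_j(b)=\max_{\xi\in U_j}A(a\xi)-K.$$

If $b_j=\beta$, then $\Psi_j(b)\le(K-3\beta)+\beta+\beta-K<0$. By (B.5), a maximizer $\xi$ of $A_j(a\,\cdot)$ over $U$ has $\xi_j^*>1-\eta$, so it lies in $U_j$. Hence $\Psi_j(b)\ge0$ if $b_j=K$.

Theorem A.2 gives $b$ with $\Psi(b)=0$, and we fix the corresponding weights. The maximum of $A(a\,\cdot)$ over $U$ is now $K$, and for every $j$ it is attained at some $e_j\in U_j$.

Consider the measure

$$\nu_j(ds)=xe^{(r-\sigma^2/2)s+\sigma ae_j(s)}\rho(ds).$$

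It has total mass $K$, and $\nu_j(I_k)=w_kA_k(ae_j)$. By (B.5),

$$\nu_j(I_k)\le K\varepsilon_k\quad(k\ge1,\ k\ne j),\qquad\nu_j(I_j)\ge2\beta.\tag{B.6}$$

Let $v_j=\int\chi_s\,\nu_j(ds)\in H$, so that $v_j'(s)=\nu_j([s,1])$. Then $\|v_j\|\ge2\beta\sqrt{s_{j-1}}\gtrsim\sqrt{s_j}\gtrsim1/a$. Convexity of the exponential gives, for every path $\omega$,

$$A(\omega)\ge K+\sigma\int(\omega-ae_j)\,d\nu_j.\tag{B.7}$$

Applied to $\omega\in aU$, this shows that $e_j$ maximizes $\langle\cdot,v_j\rangle$ over $U$. Therefore $e_j=v_j/\|v_j\|$.

*Step 3: verification of (a)–(e).*

(a) Let $D=\{\omega:\omega_j^*\le1-\eta\text{ for }0\le j\le J\}$. The convex set $\{A\le K\}$ contains $aU$, and by (B.5) it contains $aD$. Hence it contains $(a-\log a)U+(\log a)D$. For large $a$,

$$\mathbb P\bigl(B\notin(\log a)D\bigr)\le(J+1)e^{-(1-\eta)^2(\log a)^2/2}\le\tfrac12.$$

Theorem A.1 gives $p\le\Phi(-(a-\log a))$, which implies the first bound. The second follows from (B.1) and Hölder's inequality $V(0)\le\mathbb E[A(B)^{2a}]^{1/a}p^{1-1/a}$.

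(b) Apply (B.7) to $\omega=B-h$, and use $\int B\,d\nu_j=\hat v_j=\|v_j\|\hat e_j$.

(c) We have $0\le e_j'\le K/\|v_j\|\lesssim s_j^{-1/2}$ everywhere. On $I_k$ with $k>j$, (B.6) gives $e_j'\lesssim s_j^{-1/2}\sum_{l\ge k}\varepsilon_l\lesssim s_j^{-1/2}q^{-3k}$. Multiply these bounds by $\sqrt{|I_k|}\le q^{k-j}\sqrt{s_j}$.

(d) Let $d_j=1-(e_j)_j^*\in[0,1]$. By (B.4) and (B.6), $d_j\lesssim(\log y_j)/y_j\lesssim q^{-j/2}$. Choose $s\le s_j$ with $e_j(s)=(1-d_j)\sqrt{s_j}$. Then $s/s_j\ge(1-d_j)^2$. With $u_j=\chi_{s_j}/\sqrt{s_j}$, it follows that

$$\|e_j-\chi_s/\sqrt{s_j}\|^2\le2d_j,\qquad\|u_j-\chi_s/\sqrt{s_j}\|^2=1-s/s_j\le2d_j.$$

Hence $\sum_j\|e_j-u_j\|\lesssim1$. Moreover $\|\sum_ju_j\|^2=\sum_{j,k}q^{-|j-k|}\le J(q+1)/(q-1)$.

(e) The case $k=0$ follows from $\tau_1\le1/4$. For $k\ge1$ and $q=2$, (B.3) gives $\tau_k\gtrsim e^{-y_k}$ and $\tau_{k+1}\lesssim y_ke^{-2y_k}$, with constants independent of $Y$. If $Y$ was chosen large enough, then $\tau_{k+1}/\tau_k\le e^{-y_k/2}\le\exp(-2^k)$. ∎

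### Proof of Lemma 4.2

Let $h\in\mathcal D$ and $\theta=\max(0,\min_j\langle h,e_j\rangle)$. By scaling, $\|h\|^2\ge\Lambda\theta^2$. Choose $j$ with $\langle h,e_j\rangle\le\theta$, and restrict the last expectation in (2.1) to the event $\hat e_j\in[a+\theta+1,a+\theta+2]$. Proposition 4.1(b) gives

$$V(h)\gtrsim a^{-2}\exp\bigl(\|h\|^2-(a+\theta+2)^2/2\bigr).$$

Together with Proposition 4.1(a), this yields

$$\log\frac{V(0)}{V(h)}\le(a+2)\theta-(\Lambda-\tfrac12)\theta^2+O(a\log a)\le\frac{(a+2)^2}{4\Lambda-2}+O(a\log a).$$

Since $\Lambda\ge2$, the right side is at most $(1/6+o(1))a^2$. Hence $m^2\le pV(0)\le V(h)/2$ for large $a$, and the variance ratio is at most $2V(0)/V(h)$. ∎

### Proof of Lemma 5.1

We first prove a version of Turán's inequality. Let $P(\tau)=\sum_{k=1}^Nb_ke^{-\lambda_k\tau}$ with all $\lambda_k\ge0$, and let $I=[t_0,t_0+d]$. We claim that

$$|P(\tau)|\le4N\Bigl(\frac{7N(\tau-t_0)}d\Bigr)^N\frac1d\int_I|P|,\qquad\tau\ge t_0+d.\tag{B.8}$$

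Put $N_1=\lceil2N(\tau-t_0)/d\rceil$. For $t\in[t_0,t_0+d/2]$, let $\Delta=(\tau-t)/N_1$. The points $t+i\Delta$ with $0\le i<N$ lie in $I$. Let $\sum_{i<N}\pi_iz^i$ interpolate $z^{N_1}$ at the nodes $e^{-\lambda_k\Delta}\in(0,1]$. Then $P(\tau)=\sum_{i<N}\pi_iP(t+i\Delta)$.

In Newton's interpolation formula, the divided difference of order $j$ lies in $[0,\binom{N_1}j]$. The coefficients of the corresponding product have absolute sum at most $2^j$. Hence

$$\sum_i|\pi_i|\le(2N_1+1)^N\le(7N(\tau-t_0)/d)^N.$$

Each map $t\mapsto t+i\Delta$ has slope at least $1/2$. Averaging over $t$ proves (B.8).

Now let $N=2^n$, and let $\kappa\ge1$ be a sufficiently large number of size $\exp(O(N\log N))\le\exp(O(3^n))$. Write $f=f_-+f_+$. Here $f_-$ collects the nodes of scale at most $u/2$, and $f_+$ collects $c_0$ and the nodes of scale at least $2v$.

*Small scales.* These nodes have $z_i\le u/2$ and $\alpha_i\ge2/u$. The product $Q=\prod_i(1+e^{-\alpha_i(\tau-z_i)})$ over them lies in $[1,2^n]$ for $\tau\ge u/2$. The function $e^{\tau/u}f_-Q$ is a sum of at most $N$ exponentials with negative exponents. Apply (B.8) to it on $[u/2,u]$, and use $y^{N+1}e^{-y}\le(N+1)^{N+1}$. This gives

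$$|f_-(\tau)|\le\kappa\,\frac u\tau\,[f_-]_u,\qquad\tau\ge u.\tag{B.9}$$

*Large scales.* Each of these nodes has $z_i\ge2v$ or $\alpha_i\le1/(2v)$. The product $Q=\prod_i(1+e^{\alpha_i(\tau-z_i)})$ over them therefore satisfies $0\le Q'/Q\le n/(2v)$ for $\tau\le v$. In particular, $Q$ varies by a factor of at most $e^n$ on $[-v,v]$.

The function $P=f_+Q$ is a sum of at most $N$ exponentials with nonnegative exponents. The reflected form of (B.8) gives $|P|\le4N(21N)^N[P]_v$ on $[-v/2,v/2]$. Theorem A.3 with $d=v/4$ then bounds $P'$ on $[0,v/4]$. Dividing by $Q$, we obtain

$$|f_+(\tau)|\le\kappa[f_+]_v,\qquad|f_+'(\tau)|\le\frac\kappa v[f_+]_v,\qquad0\le\tau\le v/4.\tag{B.10}$$

*The two parts cannot cancel.* Set $\kappa_n=4\kappa^2$ and $S=[f]_u+[f]_v$. As $v\ge\kappa_nu$, (B.9) and (B.10) give

$$[f_+]_v\le[f]_v+\frac{[f_-]_u}{2\kappa},\qquad[f_-]_u\le[f]_u+\kappa[f_+]_v.$$

Hence $[f_+]_v\le2S$ and $[f_-]_u\le3\kappa S$. Substituting into (B.9) and (B.10) proves the first assertion with $c=f_+(0)$. If all scales are at most $u/2$, then $f_+$ is constant, and (B.9) gives the second assertion. ∎

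### Proof of Proposition 5.2

For $0\le k\le J$, put

$$E_k=\|h'\|_{L^2(I_k)},\qquad \bar E_k=\sum_{l=0}^J2^{-|k-l|}E_l.$$

Neighbouring values of $\bar E$ differ by a factor of at most two. Young's inequality gives $\sum_k\bar E_k^2\le9\|h\|^2$. Since $h$ is covering, Proposition 4.1(c) yields

$$1\lesssim\sum_{k\le j}2^{k-j}E_k+\sum_{k>j}4^{j-k}E_k\le\bar E_j,\qquad1\le j\le J.\tag{B.11}$$

Thus $\|h\|^2\gtrsim J$. As $2J\log2=\log L+O(1)$, this settles $n=\infty$.

Let $n$ be finite. Choose an integer $k_0\ge3$ with $k_0\lesssim n$ such that

$$4\kappa_n\exp(-2^{k-1})\le8^{-k}\qquad\text{for all }k\ge k_0.\tag{B.12}$$

If $J<2k_0$, then $\log L\lesssim n$, so $\Lambda_n(L)\lesssim\log L$ and we are done. Assume $J\ge2k_0$.

Let $f$ be the network as a function of $\tau$, and let $\phi_k$ be its root mean square over $T_k=[\tau_{k+1},\tau_k]$. The clock maps $T_k$ affinely onto $I_k$. Therefore

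$$E_k\asymp2^{k-J}\phi_k,\qquad[f]_{\tau_k}\le\sqrt2\,\phi_k.$$

Give a node of scale $\zeta$ the index $k_0$ if $\zeta\ge\tau_{k_0}$. Otherwise give it the index $i$ with $\tau_{i+1}\le\zeta<\tau_i$. List the distinct indices, together with $J$, as $i_0<\dots<i_{n'}=J$, where $n'\le n$. Put $D_0=i_0-k_0$ and $D_l=i_l-i_{l-1}$. We claim that

$$\bar E_{i_0}^2\gtrsim4^{D_0},\qquad\bar E_{i_{l-1}}^2+\bar E_{i_l}^2\gtrsim2^{D_l}\quad(1\le l\le n').\tag{B.13}$$

By (B.11), only gaps with $D_l>10$ need to be considered.

*The gaps with $l\ge1$.* Let $k_-=i_{l-1}+2$ and $k_+=i_l-1$. By Proposition 4.1(e) and (B.12), Lemma 5.1 applies with $u=\tau_{k_+}$ and $v=\tau_{k_-}$.

For $k_-<k\le k_+-2$ and $\tau\in T_k$, both $u/\tau$ and $\tau/v$ are at most $\exp(-2^{k-1})$. Hence $|f-c|\le8^{-k}(\phi_{k_-}+\phi_{k_+})$ on $T_k$. Comparing $T_k$ with $T_{k_+-2}$, we get

$$\phi_k\le\phi_{k_+-2}+2\cdot8^{-k}(\phi_{k_-}+\phi_{k_+}).$$

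Multiplication by $2^{k-J}$ gives

$$E_k\lesssim4^{k_--k}\bar E_{k_-}+2^{k-k_+}\bar E_{k_+},\qquad k_-<k<k_+,$$

where the case $k=k_+-1$ is trivial.

Insert this in (B.11) for some $j$ with $k_-<j<k_+$. The terms with $k\le k_-$ sum to at most $2^{k_--j}\bar E_{k_-}$. Those with $k\ge k_+$ sum to at most $2^{j-k_+}\bar E_{k_+}$. The remaining terms form geometric series, and altogether

$$1\lesssim2^{k_--j}\bar E_{k_-}+2^{j-k_+}\bar E_{k_+}.$$

The choice $j=\lfloor(k_-+k_+)/2\rfloor$ proves the second part of (B.13).

*The first gap.* Let $k_+=i_0-1$. All scales are now at most $\tau_{k_+}/2$. Apply the second assertion of Lemma 5.1 with $u=\tau_{k_+}$ and $v=\tau_{k_+-1}$. It gives $|f(\tau)-c|\le\phi_{k_+-1}+\phi_{k_+}$ for all $\tau\ge v$. Thus

$$\phi_k\le\phi_{k_+-2}+2(\phi_{k_+-1}+\phi_{k_+}),\qquad 0\le k<k_+,$$

and so $E_k\lesssim2^{k-k_+}\bar E_{k_+}$ for these $k$. Now (B.11) with $j=1$ gives $\bar E_{k_+}\gtrsim2^{k_+}$. This proves the first part of (B.13).

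*Summation.* We have $\sum_lD_l=J-k_0$. Sum (B.13) and apply Jensen's inequality with weights $\frac12,1,\dots,1$:

$$\|h\|^2\gtrsim\tfrac12\,2^{2D_0}+\sum_{l=1}^{n'}2^{D_l}\ge(n'+\tfrac12)\,2^{(J-k_0)/(n'+1/2)}.$$

For $\lambda>0$, the function $y\mapsto y\sinh(\lambda/y)$ is decreasing. Therefore

$$\|h\|^2\gtrsim(n+\tfrac12)\sinh u',\qquad u'=\frac{2(J-k_0)\log2}{2n+1}.$$

Let $u=\log L/(2n+1)$. From $k_0\lesssim n$ we get $u'\ge u-O(1)$. From $k_0\le J/2$ we get $u'\ge u/3$ for large $L$. Together these imply $\sinh u'\gtrsim\sinh u$. ∎

### Proof of Theorems 2.2 and 2.4

For all $n$ and $L\ge e^2$,

$$\tfrac16\log L\le\Lambda_n(L)\le L^{1/3}.\tag{B.14}$$

Moreover, $L/\Lambda_n(L)$ is increasing in this range, because $\coth u\le1+1/u$.

*Lower bounds.* Fix $\delta\in(0,1)$. Let a clock have $p=e^{-L'}=\Phi(-a)$ with $L'\ge L$. Then $a^2=(2+o(1))L'$, and $\varepsilon=c_\delta a^{-2}$ satisfies $\log(1/\varepsilon)=\log L'+O(1)$.

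For finite $n$, take $g$ from Lemma 3.2. The bounds $e^u\le1+2\sinh u$, $\coth u\le1+1/u$ and (B.14) give

$$\|g\|^2\le\bigl(1+O(1/n+1/\log L')\bigr)\Lambda_n(L').$$

Let $h$ be the drift of Proposition 3.1. Then $h'\circ C$ is a step function with at most $n$ jumps. Since $dC$ has no atoms, it is an $L^2(dC)$-limit of elements of $\mathcal N_n$.

The functional $V$ is continuous on $H$ whenever the payoff has a finite moment of order above two [2, Theorem 4.13]. Also, the variance ratio is at least $V(0)/V(h)$ when $V(h)\le V(0)$. Hence, uniformly in $n$ and the clock,

$$\sup_{f\in\mathcal N_n}\log R_C(f)\ge\frac{1-o(1)}{2(1+\delta)^2(1+O(1/n))}\cdot\frac{L'}{\Lambda_n(L')}.$$

By monotonicity we may replace $L'$ with $L$. The case $n=\infty$ follows by letting $n\to\infty$. This proves the lower bound in Theorem 2.2. If $n/\log L\to\infty$, then $\Lambda_n(L)\sim\frac14\log L$, and letting $\delta\downarrow0$ gives the lower bound in Theorem 2.4(a).

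For Theorem 2.4(b), use instead

$$g(s)=\frac{1+\delta}2\int_0^s\frac{dy}{\sqrt{\varepsilon'}+\sqrt y}=(1+\delta)\Bigl(\sqrt s-\sqrt{\varepsilon'}\log\bigl(1+\sqrt{s/\varepsilon'}\bigr)\Bigr).$$

If $\varepsilon'/\varepsilon$ is a small enough constant depending on $\delta$, then $g(s)\ge\sqrt s$ on $[\varepsilon,1]$. Furthermore,

$$\|g\|^2\le\tfrac14(1+\delta)^2\log(1+1/\varepsilon'),$$

and $g'(s)$ is a multiple of $1-\tanh(\frac14\log(s/\varepsilon'))$. Apply Proposition 3.1, and let $\delta$ tend to zero sufficiently slowly as $L\to\infty$.

*Upper bounds.* Take the clock of Proposition 4.1 with $a-\log a=\sqrt{2L}$, so that $p\le e^{-L}$. For $q=2$, Proposition 5.2 and Lemma 4.2 give

$$\sup_{f\in\mathcal N_n}\log R_C(f)\lesssim\frac L{\Lambda_n(L)}+\sqrt L\log L.$$

By (B.14), the second term is negligible. This completes the proof of Theorem 2.2.

For general $q$, a covering $h$ satisfies $J\le\langle h,\sum_je_j\rangle$. Proposition 4.1(d) therefore gives

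$$\|h\|^2\ge(1-o(1))\,\frac{q-1}{2(q+1)\log q}\,\log L.$$

Lemma 4.2 with $\mathcal D=H$ now yields

$$\limsup_{L\to\infty}\frac{G_\infty(L)\log L}L\le\frac{(q+1)\log q}{q-1}.$$

The right side tends to $2$ as $q\downarrow1$. Since $G_n\le G_\infty$, Theorem 2.4(a) follows. ∎

### Proof of Theorem 2.5

Let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_d$. Put $\mathcal G=\sigma(\hat v_1,\dots,\hat v_d)$ and $g=h-\Pi h$.

Suppose that stratum $i$ has $\mathbb P_h$-probability $\pi_i$ and receives a fraction $\lambda_i$ of the samples. Let $S_i$ be the standard deviation of $F(B)/Z_h$ within it. The variance of the stratified estimator, multiplied by the sample size, is

$$W=\sum_i\frac{\pi_i^2S_i^2}{\lambda_i}\ge\Bigl(\sum_i\pi_iS_i\Bigr)^2\ge\Bigl(\mathbb E_h\sqrt{\operatorname{Var}_h(F(B)/Z_h\mid\mathcal G)}\Bigr)^2.$$

We have $Z_h=Z_{\Pi h}Z_g$, where the first factor is $\mathcal G$-measurable and the second is independent of $\mathcal G$. The last expression therefore equals $\bigl(\mathbb E\sqrt{V_{\mathcal G}-m_{\mathcal G}^2}\bigr)^2$, where

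$$V_{\mathcal G}=e^{\|g\|^2}\mathbb E[F(B-g)^2\mid\mathcal G],\qquad m_{\mathcal G}=\mathbb E[F(B)\mid\mathcal G].$$

Proposition 4.1(c) and Young's inequality give $\sum_j\langle v,e_j\rangle^2\lesssim\|v\|^2$ for all $v\in H$. In particular $\sum_j\|\Pi e_j\|^2\lesssim d$. By Markov's inequality, some $j$ satisfies both

$$\|\Pi e_j\|^2\lesssim d/J,\qquad\theta^2\lesssim\|g\|^2/J,\quad\text{where }\theta=|\langle g,e_j\rangle|.$$

If $c$ is small, then $\|\Pi e_j\|^2\le1/2$.

Given $\mathcal G$, the variable $\hat e_j$ is normal with variance $1-\|\Pi e_j\|^2$. Its conditional mean is nonnegative with probability at least $1/2$. On that event, Proposition 4.1(b) gives

$$\log V_{\mathcal G}\ge\|g\|^2-\frac{(a+\theta+2)^2}{2(1-\|\Pi e_j\|^2)}-O(\log a)\ge-\frac{a^2}2-O\Bigl(\frac{da^2}J\Bigr).$$

The second inequality uses $\|g\|^2\gtrsim J\theta^2$ and minimizes over $\theta$. For small $c$, the right side is at least $-3a^2/4$.

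With probability at least $3/4$ we have $m_{\mathcal G}\le4m$, and then $m_{\mathcal G}^2\le16pV(0)\le e^{-a^2+O(a\log a)}$. Both events occur together with probability at least $1/4$, and there $m_{\mathcal G}^2\le V_{\mathcal G}/2$. Hence

$$\log W\ge-a^2/2-O(da^2/J).$$

The variance ratio is at most $V(0)/W$. The claim follows from Proposition 4.1(a), since $a^2\asymp L$ and $J\asymp\log L$. ∎
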